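# Uninformative Gradients via Coin Tossing

Claude

*Autonomous unpublished manuscript*

## Abstract

Shalev-Shwartz, Shamir and Shammah showed that end-to-end training can fail because the gradient barely depends on the target function. For a product of $k$ labels, all produced by one random halfspace in $\mathbb R^d$, they bounded the variance of the gradient by $G^2\cdot O(\sqrt{k\log(d)/d})^k$, where $G^2$ bounds the mean squared gradient of the predictor. We give a short, self-contained proof of the stronger bound $G^2(k/d)^{k/2}$, for all $k$ and $d$. The main observation is that a random halfspace labels an orthonormal basis by independent fair coins. The proof needs no packing, no concentration of measure and no Gaussian or spherical integral.

## 1 Introduction

A neural network may be able to express a function and still be unable to learn it from gradients. An influential explanation appears in *Failures of Gradient-Based Deep Learning* [10]: for some families of targets, the gradient at a given point is nearly the same whichever target labels the data. Theorem 1 of that paper establishes this for orthogonal families, such as parities. Theorem 3, which we take as its main theorem, treats a continuous, non-orthogonal family that models end-to-end learning.

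The original proof of Theorem 3 has four ingredients. Concentration of measure supplies $d^k$ nearly orthogonal directions. The quadrant probabilities of a bivariate normal show that the corresponding targets are nearly orthogonal. An operator norm estimate then handles this finite family, and a random rotation transfers the result to the whole sphere. Our aim is to prove the theorem directly, using the Cauchy–Schwarz and Jensen inequalities and a count of pairings.

We begin in Section 2 by bounding the gradient variance in terms of the *average* correlation between targets. This step is classical. It applies to any distribution over targets, so nothing has to be discretized, and it contains Theorem 1 of [10].

Then, in Section 3, we bound the average correlation in the end-to-end problem by comparing it with an average of $d$ coin tosses. The correlation between two given halfspaces is never computed. The resulting bound has no logarithm and no unspecified constant. Both proofs appear in full in Appendix A, and neither relies on a result from the papers we cite.

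## 2 Parities and Weakly Correlated Targets

### 2.1 Setup

Let $\mathbf x$ be a random input, and let $h$ be an independent random target from a class $\mathcal H$. For a predictor $p_{\mathbf w}$ and a loss $\ell$, define

$$
F_h(\mathbf w)=\mathbb E_{\mathbf x}\,\ell(p_{\mathbf w}(\mathbf x),h(\mathbf x)),
\qquad
\operatorname{Var}(\mathcal H,F,\mathbf w)=\mathbb E_h\big\|\nabla F_h(\mathbf w)-\mathbb E_{h'}\nabla F_{h'}(\mathbf w)\big\|^2,
$$

where $h'$ is an independent copy of $h$. Throughout, we fix $\mathbf w$ and make the same assumptions as [10]:

- The predictor is differentiable in $\mathbf w$, and $\mathbb E_{\mathbf x}\|\nabla_{\mathbf w}p_{\mathbf w}(\mathbf x)\|^2\le G(\mathbf w)^2$.
- Either $\ell(\hat y,y)=\frac12(\hat y-y)^2$, or the targets are $\pm1$-valued and $\ell(\hat y,y)=r(\hat y y)$ with $r$ a $1$-Lipschitz function.

As in [10], gradients are taken under the expectation:

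$$
\nabla F_h(\mathbf w)=\mathbb E_{\mathbf x}\big[\ell'(p_{\mathbf w}(\mathbf x),h(\mathbf x))\,\nabla_{\mathbf w}p_{\mathbf w}(\mathbf x)\big].
$$

Here $\ell'$ is the derivative in the first argument, and $r'$ is assigned a value in $[-1,1]$ wherever $r$ is not differentiable. We write $\langle h,h'\rangle=\mathbb E_{\mathbf x}[h(\mathbf x)h'(\mathbf x)]$.

### 2.2 Analysis

The variance is small whenever each target is weakly correlated with a typical one.

**Theorem 1.** *Suppose that every $h\in\mathcal H$ satisfies $\langle h,h\rangle\le1$ and $\mathbb E_{h'}|\langle h,h'\rangle|\le\gamma$. Then*

$$
\operatorname{Var}(\mathcal H,F,\mathbf w)\le\gamma\,G(\mathbf w)^2 .
$$

See Appendix A.1 for the proof. If $h$ is uniform on a finite orthogonal class, only $h'=h$ contributes to the average, and we may take $\gamma=1/|\mathcal H|$. This is Theorem 1 of [10]. For parities on $d$ bits it gives $G(\mathbf w)^2/2^d$.

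The inequality behind Theorem 1 is an integral form of the Bombieri–Selberg extension of Bessel's inequality [3, 9], and we use its standard proof. Average correlation is also a familiar tool for statistical query lower bounds [4].

Several later works extend the analysis of [10] in related ways. Malach and Shalev-Shwartz [8] use the mean squared correlation with a test function as a general measure of hardness. Takhanov et al. [11] handle nearly orthogonal classes by the Boas–Bellman inequality. Abbe and Sandon [2] work with the cross-predictability $\mathbb E_{h,h'}\langle h,h'\rangle^2$, whose square root can replace $\gamma$ (see also [1, Appendix A.3]). That version would serve equally well in Section 3, but for orthonormal classes it gives only $|\mathcal H|^{-1/2}$.

## 3 End-to-end Learning

### 3.1 Setup

The input is now a tuple $\mathbf x_1^k=(\mathbf x_1,\dots,\mathbf x_k)$ of independent standard Gaussian vectors in $\mathbb R^d$. An unknown halfspace labels each entry, and the learner sees only the product of the labels,

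$$
h_{\mathbf u}(\mathbf x_1^k)=\prod_{l=1}^k\operatorname{sign}(\mathbf u^\top\mathbf x_l).
$$

The class is $\mathcal H=\{h_{\mathbf u}:\|\mathbf u\|=1\}$, with $\mathbf u$ uniform on the unit sphere. We set $\operatorname{sign}(0)=1$.

### 3.2 Analysis

**Theorem 2.** *For all $k,d\ge1$, and for every predictor and loss as in Section 2.1,*

$$
\operatorname{Var}(\mathcal H,F,\mathbf w)\le G(\mathbf w)^2\left(\frac kd\right)^{k/2}.
$$

The proof is in Appendix A.2. Since $\log d\ge1$ for $d\ge3$, this implies the bound $G(\mathbf w)^2\cdot O(\sqrt{k\log(d)/d})^k$ of [10, Theorem 3], under the same hypotheses. At the scale of the experiment in [10], with $d=28^2$ and $k=4$, our bound is below $3\cdot10^{-5}\,G(\mathbf w)^2$.

The idea is to sample the direction of an input in two stages: first draw a random orthonormal basis, and then pick one of its $d$ vectors. On a fixed basis, a random halfspace agrees with a given halfspace according to $d$ independent fair coins. Their correlation on that basis is therefore of order $d^{-1/2}$, and averaging over bases can only decrease its even moments. Taking $k$ independent inputs raises the correlation to the power $k$.

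The only property of the Gaussian used here is that its direction has the same law as each vector of some random orthonormal basis. Theorem 2 therefore holds, with the same proof, for every spherically symmetric distribution with no atom at the origin. It also holds for uniform inputs on $\{\pm1\}^d$ whenever a Hadamard matrix $H$ of order $d$ exists, for example when $d$ is a power of two. In that case the basis consists of the columns of $DH/\sqrt d$, where $D$ is a diagonal matrix of independent random signs.

Finally, we compare the argument with earlier ones. The usual way to bound correlations of Gaussian halfspaces, followed in [10], starts from Sheppard's formula $\frac2\pi\arcsin(\mathbf u^\top\mathbf v)$. One could also remove the logarithm by combining cross-predictability with this formula, an estimate for the arcsine, and the moments of a coordinate on the sphere. The comparison with coins replaces all three calculations by a count.

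The parts of this comparison have precedents. Writing a quantity as an average of means of independent variables, and then applying Jensen's inequality, is Hoeffding's device for U-statistics [5, Section 5]. Ji et al. [6] use orthogonalized random hyperplanes to estimate angular similarity without bias. The count of pairings is the classical proof of Khintchine's inequality for even moments [7]. We have not seen these ideas combined to prove the present theorem.

## 4 Summary

The end-to-end bound of [10] follows from two elementary facts. The variance of the gradient is controlled by the average correlation between targets, and the correlation with a random halfspace has even moments no larger than those of an average of $d$ fair coins. Together they give the explicit bound $G(\mathbf w)^2(k/d)^{k/2}$, and the first fact alone recovers the bound for orthogonal classes.

## A Proofs

### A.1 Proof of Theorem 1

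For both losses we can write $\ell'(\hat y,y)=\alpha(\hat y)+y\beta(\hat y)$ with $|\beta|\le1$. For the square loss, $\beta=-1$. For the classification loss, $\ell'(\hat y,\cdot)$ maps $\{\pm1\}$ into $[-1,1]$, and any such map is affine with slope in $[-1,1]$.

Write $G=G(\mathbf w)$, and put

$$
\mathbf g(\mathbf x)=\beta(p_{\mathbf w}(\mathbf x))\,\nabla_{\mathbf w}p_{\mathbf w}(\mathbf x),
\qquad
\mathbf a_h=\mathbb E_{\mathbf x}[h(\mathbf x)\mathbf g(\mathbf x)],
\qquad
S=\mathbb E_h\|\mathbf a_h\|^2 .
$$

Then $\mathbb E_{\mathbf x}\|\mathbf g(\mathbf x)\|^2\le G^2$ and $\|\mathbf a_h\|^2\le G^2$, so $S$ is finite. Since $\nabla F_h(\mathbf w)-\mathbf a_h$ does not depend on $h$, we have $\operatorname{Var}(\mathcal H,F,\mathbf w)\le S$.

Exchanging expectations gives $S=\mathbb E_{\mathbf x}\big[\mathbf g(\mathbf x)^\top\mathbb E_h[h(\mathbf x)\mathbf a_h]\big]$. By Cauchy–Schwarz,

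$$
\begin{aligned}
S^2&\le G^2\,\mathbb E_{\mathbf x}\big\|\mathbb E_h[h(\mathbf x)\mathbf a_h]\big\|^2
=G^2\,\mathbb E_{h,h'}\big[\langle h,h'\rangle\,\mathbf a_h^\top\mathbf a_{h'}\big]\\
&\le G^2\,\mathbb E_{h,h'}\left[|\langle h,h'\rangle|\,\frac{\|\mathbf a_h\|^2+\|\mathbf a_{h'}\|^2}{2}\right]
\le G^2\gamma S .
\end{aligned}
$$

Hence $S\le\gamma G^2$. ∎

### A.2 Proof of Theorem 2

Fix a unit vector $\mathbf u$, and let $\mathbf v$ be uniform on the sphere. The $k$ inputs are independent, so

$$
\langle h_{\mathbf u},h_{\mathbf v}\rangle=\rho(\mathbf v)^k,
\qquad\text{where}\quad
\rho(\mathbf v)=\mathbb E_{\mathbf x_1}\big[\operatorname{sign}(\mathbf u^\top\mathbf x_1)\operatorname{sign}(\mathbf v^\top\mathbf x_1)\big].
$$

Let $B=(\mathbf b_1,\dots,\mathbf b_d)$ be a uniformly random orthonormal basis, independent of $\mathbf v$. Each $\mathbf b_i$ has the law of $\mathbf x_1/\|\mathbf x_1\|$. Therefore

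$$
\rho(\mathbf v)=\mathbb E_B\left[\frac{\varepsilon_1+\dots+\varepsilon_d}{d}\right],
\qquad\text{where}\quad
\varepsilon_i=\operatorname{sign}(\mathbf u^\top\mathbf b_i)\operatorname{sign}(\mathbf v^\top\mathbf b_i).
$$

For fixed $B$, the $\varepsilon_i$ are independent fair signs. Indeed, reflecting $\mathbf v$ in the hyperplane $\mathbf b_i^\perp$ preserves its law and almost surely flips $\varepsilon_i$ alone.

Thus $\mathbb E_{\mathbf v}[\varepsilon_{i_1}\cdots\varepsilon_{i_{2k}}]$ equals $1$ if the $2k$ positions can be split into pairs carrying equal indices, and equals $0$ otherwise. The number of pairings is $1\cdot3\cdots(2k-1)$, which is at most $k^k$ by the AM–GM inequality. Each pairing allows $d^k$ choices of indices. By Jensen's inequality, first over $\mathbf v$ and then over $B$,

$$
\big(\mathbb E_{\mathbf v}|\langle h_{\mathbf u},h_{\mathbf v}\rangle|\big)^2
\le\mathbb E_{\mathbf v}\,\rho(\mathbf v)^{2k}
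\le\mathbb E_B\,\mathbb E_{\mathbf v}\left(\frac{\varepsilon_1+\dots+\varepsilon_d}{d}\right)^{2k}
\le\frac{k^kd^k}{d^{2k}}=\left(\frac kd\right)^k .
$$

This holds for every $\mathbf u$, and $\langle h_{\mathbf u},h_{\mathbf u}\rangle=1$, so Theorem 1 applies with $\gamma=(k/d)^{k/2}$. ∎
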